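# Dimension-Free Probabilistic Guarantees for PCA-Based Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to build an uncertainty set for robust optimization (RO) is to apply principal component analysis (PCA) to a set of scenarios and bound the leading components by their observed ranges. The same scenarios then determine both the directions and the ranges, so guarantees for boxes with fixed axes do not apply. General learning bounds do apply, but they need more scenarios than uncertain parameters. This paper shows that the number of uncertain parameters can be removed from the guarantee. For every distribution and every threshold, the probability that the $i$-th principal component of a new realization exceeds the threshold by a factor $1+\delta$ is, with high confidence, at most a constant times the in-sample frequency of exceeding the threshold, plus a term of order $i\ln(3i/\delta)/N$. Here $N$ is the number of scenarios. No eigengap, moment, or dimension condition is needed. The proof rests on an inertia inequality that links the eigenvectors obtained by deleting different sets of scenarios. As a consequence, a slightly enlarged box on $m_1$ leading components, together with a ball for the residual, has coverage $1-\epsilon$ once $N$ is of order $m_1^2/\epsilon$, up to a logarithmic factor. This gives out-of-sample guarantees for reduced static and adaptive RO models. For small enlargements, the order $m_1^2/\epsilon$ cannot be improved.

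## 1. Introduction

An RO model protects a decision against every realization in an uncertainty set. When the set is built from data, this protection is useful only if a future realization is likely to belong to the set. Establishing this is hardest when there are many uncertain parameters and few scenarios.

PCA is a popular response to this difficulty. Ning and You (2018) combined it with kernel smoothing to construct polyhedral uncertainty sets. Cheramin et al. (2021) proposed the box spanned by the observed ranges of the $m_1$ leading components of an $m$-dimensional uncertainty, and used $m_1$ to balance tractability against robustness. Related sets appear in energy applications (Vaes and Charitopoulos 2022, Awadalla and Bouffard 2023). The first of these studies, for instance, describes 960 parameters by 24 components computed from 365 scenarios. The appeal of these sets lies in the case $m_1\ll m$. However, Cheramin et al. (2021) state probabilistic guarantees only for $m_1=m$, and they list better sample sizes among their open questions.

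Existing tools do not settle the case $m_1\ll m$. The guarantee of Margellos et al. (2014) concerns boxes whose axes are fixed in advance. Scenario theory requires that deleting an inactive scenario leave the solution unchanged (Campi and Garatti 2008, Calafiore 2026), whereas every scenario influences the principal directions. Vapnik–Chervonenkis (VC) bounds allow arbitrary directions but grow with $m$. Hong et al. (2021) obtain dimension-free guarantees by withholding scenarios for calibration, which avoids the reuse of data rather than analyzing it. In statistics, Lee et al. (2010) and Jung (2017) showed that out-of-sample principal components shrink in asymptotic spiked models. Reiß and Wahl (2020) bounded the mean reconstruction error under sub-Gaussian assumptions. We know of no earlier distribution-free and dimension-free bound on the out-of-sample tail of an individual component in terms of its in-sample tail.

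This paper makes three contributions.

1. Let $f_i$ be the $i$-th principal component computed from scenarios $s_1,\dots,s_N$. We prove that, for every distribution and with confidence $1-\beta$, a new realization $s$ satisfies
$$
\mathbb P_s\{|f_i(s)|>(1+\delta)t\}\le C\,\frac{\#\{j:|f_i(s_j)|>t\}+i\ln(3i/\delta)+\ln(1/\beta)}{N}\qquad\forall t\ge0, \tag{1}
$$
where $C$ is an absolute constant. Thus the statistical cost of the $i$-th principal direction is governed by its rank $i$, although the direction has $m$ coordinates. For the first component we also obtain a sharp bound with $\delta=0$.

2. We deduce a coverage guarantee for PCA-based uncertainty sets whose sample size depends on $m_1$ but not on $m$. It applies to static and adaptive RO models, and no scenario is withheld.

3. We introduce the tool behind these results. It is a deterministic bound on the number of ways to delete $r$ points from a data set so that all of them become outliers of the remaining points along the $i$-th principal direction. The bound depends on neither the dimension nor the size of the data set.

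Section 2 defines the uncertainty sets, and Section 3 proves the deterministic bound. Section 4 derives the probabilistic guarantees. Section 5 examines their tightness, and Section 6 lists open questions.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $e_a$ for a coordinate vector, and $y_+=\max\{y,0\}$. For a symmetric matrix or bilinear form $B$, $\operatorname{ind}B$ is its number of positive eigenvalues. The symbols $C,C_1,c$ denote positive absolute constants whose values may change between statements. The scenarios $s_1,\dots,s_N$, with $N\ge2$, and the new realization $s$ are independent draws from an arbitrary distribution on $\mathbb R^m$. The symbol $\mathbb P_s$ denotes probability over $s$ given the scenarios. "With confidence $1-\beta$" means with probability at least $1-\beta$ over the scenarios. Throughout, $\epsilon,\beta\in(0,1)$.

## 2. PCA-Based Uncertainty Sets

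Let $\mathcal S=(s_1,\dots,s_N)$ have mean $\bar s$ and scatter matrix $\Sigma=\sum_j(s_j-\bar s)(s_j-\bar s)^\top$. Let $d_1,\dots,d_m$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Signs and ties may be resolved by any measurable rule. Define
$$
f_i(u)=d_i^\top(u-\bar s),\qquad \overline\omega_i=\max_{j}f_i(s_j)\ge0,\qquad \underline\omega_i=\min_{j}f_i(s_j)\le0 .
$$
The set $\mathcal U_{\rm PCA}(\mathcal S,m_1)$ of Cheramin et al. (2021) requires $\underline\omega_i\le f_i(u)\le\overline\omega_i$ for $i\in[m_1]$, and fixes each remaining component at the midpoint of its range.

For $m_1<m$ this set has no volume, so a coverage statement must also allow for the discarded components. Let
$$
\rho(u)=u-\bar s-\sum_{i=1}^{m_1}f_i(u)d_i,\qquad R=\max_j\|\rho(s_j)\|.
$$
Fix a tolerance $\delta\in(0,1]$ and an asymmetry limit $\kappa\ge1$, and put
$$
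b_i^+=(1+\delta)\max\{\overline\omega_i,\ |\underline\omega_i|/\kappa\},\qquad b_i^-=(1+\delta)\max\{|\underline\omega_i|,\ \overline\omega_i/\kappa\}.
$$
We study the set
$$
\mathcal U_{\delta,\kappa}(\mathcal S,m_1)=\{u:\ -b_i^-\le f_i(u)\le b_i^+\ \ \forall i\in[m_1],\ \ \|\rho(u)\|\le5R\}.
$$

**Remark 1.** If $\overline\omega_i$ and $|\underline\omega_i|$ are within a factor $\kappa$ of each other, the $i$-th interval is the observed range multiplied by $1+\delta$. The choice $\kappa=1$ makes all intervals symmetric. The choice $\kappa=1/\delta$ moves each endpoint by at most $2\delta$ times the length of the observed range, whatever the data.

**Remark 2.** A dimension-free guarantee must use a special property of principal directions. Suppose that $s$ is uniform on $\{e_1,\dots,e_m\}$ with $m\gg N$, and consider the direction given by the sum of the unobserved coordinate vectors. Every scenario has projection zero on it, but a new realization has positive projection with probability at least $1-N/m$.

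## 3. Principal Components Under Scenario Deletion

This section is deterministic. Without an eigengap, deleting a few points can change a principal direction completely, so we do not use perturbation bounds. We use only the fact that at most $i-1$ eigenvalues exceed the $i$-th.

### 3.1. An Inertia Inequality

Let $x_k$, $k\in\Omega$, be finitely many points of $\mathbb R^m$, and write $f(k)$ for $f(x_k)$. For $T\subseteq\Omega$ and $\mu\in\mathbb R$, define a bilinear form on affine functions by
$$
Q_{T,\mu}(f,g)=\sum_{k\in\Omega\setminus T}f(k)g(k)-\mu\,\nabla f^\top\nabla g .
$$
We call $(T,f,\mu)$ a *deletion of order $p$* if $Q_{T,\mu}(f,g)=0$ for every affine $g$ and $\operatorname{ind}Q_{T,\mu}\le p$.

PCA produces such triples. If the points outside $T$ are $s_1,\dots,s_N$ and $g(u)=w^\top(u-\bar s)+\alpha$, then
$$
Q_{T,\lambda_i}(g,g)=N\alpha^2+w^\top(\Sigma-\lambda_i I)w .
$$
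Hence $(T,f,\lambda_i)$ is a deletion of order $i$ for every multiple $f$ of $f_i$.

Given finitely many deletions $(T_a,f_a,\mu_a)$, we order them so that $a\le b$ implies $\mu_a\le\mu_b$. Subcollections inherit this order. In this section, subscripts on $f$ refer to deletions rather than to components. Define the symmetric matrix $K$ by
$$
K(a,b)=\sum_{k\in T_a}f_a(k)f_b(k)\qquad\text{for }a\le b .
$$
For $I\subseteq\Omega$, let $G_I(a,b)=\sum_{k\in I}f_a(k)f_b(k)$.

**Lemma 1.** *Let $(T_o,f_o,\mu_o)$ be a deletion of order $p$ with $\mu_o\le\mu_a$ for all $a$. Then $\operatorname{ind}(K-G_{T_o})\le p$. In particular, $\operatorname{ind}K\le p+|T_o|$.*

*Proof.* For $a\le b$, subtracting $Q_{T_a,\mu_a}(f_a,f_b)=0$ gives
$$
Q_{T_o,\mu_o}(f_a,f_b)=K(a,b)-G_{T_o}(a,b)+\min\{\mu_a-\mu_o,\mu_b-\mu_o\}\,\nabla f_a^\top\nabla f_b .
$$
The matrix on the left has at most $p$ positive eigenvalues. The matrix of pairwise minima of nonnegative numbers is positive semidefinite. By the Schur product theorem, so is the last term on the right. This proves the first claim. The second follows because $G_{T_o}$ has rank at most $|T_o|$. ∎

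### 3.2. Counting Sets of Outliers

Fix $p\ge1$, $\delta\in(0,1]$, and $\kappa\ge1$. A *family of size $r$* is a collection $\mathcal F$ of deletions of order $p$ whose sets $T_a$ are distinct, have $r$ elements each, and satisfy
$$
f_a\ge1+\delta\ \text{ on }T_a,\qquad -\kappa\le f_a\le1\ \text{ on }V\setminus T_a,\qquad\text{where }V=\bigcup_{a\in\mathcal F}T_a . \tag{2}
$$
We write $|\mathcal F|$ for the number of members. If all sets $T_a$ contain $I$, we may remove $I$ from $\Omega$ and from every $T_a$. This *contraction* leaves the forms $Q_{T_a,\mu_a}$ unchanged and produces a family of size $r-|I|$.

Let $\Delta(a,b)=K(a,a)+K(b,b)-2K(a,b)$, and call $\max_{a,b}\Delta(a,b)$ the *diameter* of the family. Since $|T_a\setminus T_b|=|T_b\setminus T_a|$, for $a\le b$ we have
$$
\Delta(a,b)=\sum_{T_a\cap T_b}(f_a-f_b)^2+\sum_{T_a\setminus T_b}\big[(f_a-1)^2+2f_a(1-f_b)\big]+\sum_{T_b\setminus T_a}(f_b^2-1).
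$$
Every term is nonnegative by (2), so contraction does not increase $\Delta$. The same formula gives
$$
\Delta(a,b)\ge2\delta\qquad\text{for }a\ne b, \tag{3}
$$
$$
\Delta(a,b)\ge\sum_{T_a\setminus T_b}(f_a-1)^2\qquad\text{for all }a,b, \tag{4}
$$
$$
\Delta(a,b)\ge2\sum_{T_a}(1-f_b)_+\qquad\text{for }a\le b. \tag{5}
$$

The next lemma reduces the diameter by discretizing only the $p$ positive directions in Lemma 1. Vavasis (1992) uses a similar idea for indefinite quadratic programs.

**Lemma 2.** *Let $\mathcal F$ have diameter at most $X$, and let $o$ be as in Lemma 1. Suppose that $\sum_{T_o}(f_a-f_b)^2\le Y$ for all $a,b\in\mathcal F$. Then, for any $\eta\in(0,1]$, $\mathcal F$ can be partitioned into at most $(5/\eta)^p$ families of diameter at most $4Y+3\eta X$.*

*Proof.* By Lemma 1, there is a linear map $\Pi:\mathbb R^{\mathcal F}\to\mathbb R^p$ such that $y^\top Ky\le y^\top G_{T_o}y$ whenever $\Pi y=0$. Let $Z$ be the convex hull of the vectors $e_a-e_b$. We have
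$$
(e_a-e_b)^\top K(e_{a'}-e_{b'})=\tfrac12\big[\Delta(a,b')+\Delta(b,a')-\Delta(a,a')-\Delta(b,b')\big].
$$
Therefore $|z^\top Kz'|\le X$ for all $z,z'\in Z$. By convexity, $z^\top G_{T_o}z\le Y$ on $Z$.

The symmetric convex set $\Pi Z$ is the unit ball of a norm on a space of dimension at most $p$. By the usual volume argument, it can be split into at most $(1+4/\eta)^p$ parts of diameter at most $\eta$ in that norm. Fix a member $a_0$, and group the members $a$ according to the part that contains $\Pi(e_a-e_{a_0})$.

If $a$ and $b$ are in the same group, there is a $z\in Z$ such that $y=e_a-e_b-\eta z$ satisfies $\Pi y=0$. Then
$$
\Delta(a,b)-3\eta X\le y^\top Ky\le y^\top G_{T_o}y\le(1+\eta)^2Y\le4Y. \qquad ∎
$$

**Proposition 1.** *If $r\ge p$, every family of size $r$ has at most $(C\kappa)^r(3\kappa r/\delta)^{Cp}$ members.*

*Proof.* We first remove very large values of the functions $f_a$. We then reduce the diameter to $5r$. Finally, we halve the diameter repeatedly until (3) leaves a single member.

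*Step 1: Removing large values.* Let $\Lambda=500\kappa r^4$. We build a binary tree. Each node consists of a subfamily and a core $I$ contained in all of its sets. The root is $\mathcal F$ with an empty core.

A node is a leaf if $f_a(k)\le\Lambda$ for all its members $a$ and all $k\in T_a\setminus I$. Otherwise, choose such a pair $(a,k)$ that maximizes $f_a(k)$. The *inclusion* child consists of the members whose sets contain $k$, with core $I\cup\{k\}$. The *exclusion* child, if nonempty, consists of the other members, with core $I$.

A path from the root has at most $r$ inclusions. We claim that it has fewer than $D=2(p+r+1)\le6r$ exclusions. Suppose otherwise. At the $l$-th exclusion, $l\in[D]$, let $(a_l,k_l)$ be the chosen pair, let $M_l=f_{a_l}(k_l)>\Lambda$, and let $I_l$ be the core. Put $I=I_D$. By construction, no $k_l$ belongs to $I$, and
$$
k_l\notin T_{a_{l'}}\ \text{ for }l<l',\qquad\quad I_l\subseteq T_{a_{l'}}\ \text{ and }\ |f_{a_{l'}}|\le M_l\text{ on }V\setminus I_l\ \text{ for }l\le l'. \tag{6}
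$$
By Lemma 1, the $D\times D$ matrix
$$
B(l,l')=\frac{(K-G_I)(a_l,a_{l'})}{M_lM_{l'}}
$$
satisfies $\operatorname{ind}B\le p+r$.

Let $h_l\in\mathbb R^\Omega$ equal $f_{a_l}/M_l$ on $T_{a_l}\setminus I$ and zero elsewhere. For $l\le l'$, compare $B(l,l')$ with $h_l^\top h_{l'}$ term by term. The terms indexed by $k\in T_{a_l}\cap T_{a_{l'}}$ agree. At most $2r$ other terms occur, and their indices lie in $V\setminus I_l$. In each of them, one of $|f_{a_l}(k)|$ and $|f_{a_{l'}}(k)|$ is at most $\kappa$ by (2), and the other is at most $M_l$ by (6). Thus
$$
|B(l,l')-h_l^\top h_{l'}|\le 2r\kappa/M_{l'}\le2r\kappa/\Lambda .
$$
So $B$ differs from the Gram matrix of $h_1,\dots,h_D$ by at most $2r\kappa D/\Lambda<D^{-2}$ in operator norm.

This Gram matrix dominates $AA^\top$, where $A(l,l')=h_l(k_{l'})$. By (6), $A$ is triangular, has unit diagonal, and has entries in $[0,1]$. The eigenvalues of $AA^\top$ are therefore at most $D^2$ and have product one, so at least $D/2$ of them are at least $D^{-2}$. It follows that $\operatorname{ind}B\ge D/2=p+r+1$, a contradiction.

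The tree thus has at most $2^{7r}$ leaves. After its core is contracted, each leaf is a family of size at most $r$ with $|K(a,b)|\le r\Lambda^2$. Its diameter is at most $4r\Lambda^2$.

*Step 2: Reaching diameter $5r$.* Take one of these families, and let $o$ be its first member. For each member $a$ and each $k\in T_o$, record either the fact that $k\in T_a$ or, if $k\notin T_a$, the integer $\lfloor1-f_a(k)\rfloor$. By (2), these records divide the family into at most $(\kappa+3)^r$ classes.

Within a class, the set $I=T_a\cap T_o$ is constant, and we contract it. The triple $(T_o\setminus I,f_o,\mu_o)$ remains a deletion of order $p$. On $T_o\setminus I$, any two functions of the class differ by at most one. Apply Lemma 2 with $X=4r\Lambda^2$, $Y=r$, and $\eta=1/(12\Lambda^2)$. It divides the class into at most $(60\Lambda^2)^p$ families of diameter at most $5r$.

*Step 3: Halving the diameter.* Let $L=800$, and define the *weight* of a family $\mathcal F'$ of size $r'$ as $|\mathcal F'|L^{-r'}$. Suppose that $\mathcal F'$ has size at most $r$ and diameter at most $X$. We construct a family of size at most $r$ and diameter at most $X/2$ whose weight is at least that of $\mathcal F'$ divided by
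$$
4\cdot60^p\exp\big(40\sqrt{rX}\big). \tag{7}
$$

If some point belongs to more than a fraction $1/L$ of the sets, keep those members and contract that point. This does not decrease the weight. Repeat the operation as long as possible, as in the reduction to spread families of Alweiss et al. (2021). If the size reaches zero, one member remains and we are done. Otherwise, every point belongs to at most a fraction $1/L$ of the sets.

Averaging (4) over $b$ now gives $\sum_{T_a}(f_a-1)^2\le2X$ for every $a$. Hence, for independent uniformly chosen members $o$ and $a$,
$$
\mathbb E\sum_{T_o\cap T_a}(f_a-1)^2\le2X/L .
$$
Also, $o\le a$ with probability at least $1/2$. By Markov's inequality, there is a member $o$ for which at least a quarter of the members $a$ satisfy
$$
o\le a\qquad\text{and}\qquad\sum_{T_o}(f_a-1)_+^2\le8X/L. \tag{8}
$$
Keep these members and put $g_a=(1-f_a)_+$. By (5), $\sum_{T_o}g_a\le X/2$.

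Classify the members by the vector $(\lfloor Lg_a(k)\rfloor)_{k\in T_o}$. Its entries are nonnegative integers with sum at most $n=\lfloor LX/2\rfloor$. The number of classes is therefore at most
$$
\binom{r+n}{r}=\sum_{l\ge0}\binom rl\binom nl\le\sum_{l\ge0}\frac{(rn)^l}{(l!)^2}\le e^{2\sqrt{rn}}\le e^{40\sqrt{rX}} .
$$
Within a class, $\sum_{T_o}(g_a-g_b)^2\le L^{-1}\sum_{T_o}(g_a+g_b)\le X/L$. Since $f_a=1-g_a+(f_a-1)_+$, the triangle inequality and (8) give
$$
\sum_{T_o}(f_a-f_b)^2\le(1+2\sqrt8)^2X/L\le49X/L .
$$
Apply Lemma 2 with $Y=49X/L$ and $\eta=1/12$. Each class splits into at most $60^p$ families of diameter at most $196X/800+X/4\le X/2$. The family with the most members establishes (7).

*Step 4: Combining the bounds.* Start from a family produced by Step 2, and apply Step 3 with $X=5r2^{-l}$ for $l=0,\dots,H-1$, where $H=\lceil\log_2(5r/\delta)\rceil$. The final family has diameter at most $\delta$. By (3), it has one member, so its weight is at most one. The exponents $40\sqrt{rX}$ form a geometric series with sum at most $C_1r$. Consequently,
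$$
|\mathcal F|\le2^{7r}\cdot(\kappa+3)^r(60\Lambda^2)^p\cdot L^re^{C_1r}(4\cdot60^p)^H\le(C\kappa)^r(3\kappa r/\delta)^{Cp}. \qquad ∎
$$

## 4. Probabilistic Guarantees

We first treat one principal component and then the full uncertainty set. From now on, $f_i$ again denotes the $i$-th principal component.

### 4.1. Tails of a Principal Component

The following theorem is our main result. We pass from Proposition 1 to probabilities with two known devices. One computes moments of a violation probability by adding fresh scenarios (Campi and Garatti 2008, Calafiore 2026). The other is the random sampling argument of Clarkson and Shor (1989).

**Theorem 1.** *Fix $i\in[m]$, $\delta\in(0,1]$, and $\kappa\ge1$. With confidence $1-\beta$, the following holds simultaneously for all $t\ge0$:*
$$
\mathbb P_s\{f_i(s)>(1+\delta)t\}\le\frac{C\kappa}{N}\Big(\#\{j\in[N]:f_i(s_j)\notin[-\kappa t,t]\}+i\ln\frac{3\kappa i}{\delta}+\ln\frac1\beta\Big).
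$$

*Proof.* For $n=0,\dots,N-1$, let $t_n$ be the $(n+1)$-st largest of the nonnegative numbers $\max\{f_i(s_j),-f_i(s_j)/\kappa\}$, and let
$$
\pi_n=\mathbb P_s\{f_i(s)>(1+\delta)t_n\}.
$$
If the count in the theorem equals $n<N$, then $t\ge t_n$, so the left side is at most $\pi_n$. If the count equals $N$, the claim is trivial. It therefore suffices to bound each $\pi_n$. Fix $n$ and put
$$
r=n+\big\lceil i\ln(3\kappa i/\delta)+\ln(1/\beta)\big\rceil\ge i .
$$

Consider any $N+r$ points. Call a set $T$ of $r$ indices *exposed* if there are a deletion $(T,f,\mu)$ of order $i$ and a set $J_T$ of at most $n$ other indices such that
$$
f\ge1+\delta\ \text{ on }T,\qquad-\kappa\le f\le1\ \text{ outside }T\cup J_T .
$$
Fix one such deletion and one such $J_T$ for each exposed $T$. Mark each index independently with probability $1/2$. Retain $T$ if all of $T$ is marked and none of $J_T$ is marked. Each exposed set is retained with probability at least $2^{-r-n}\ge4^{-r}$.

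The retained deletions satisfy (2), because the union of their sets avoids all of their sets $J_T$. By Proposition 1, the number of exposed sets is thus at most
$$
4^r(C\kappa)^r(3\kappa r/\delta)^{Ci}\le(C_1\kappa)^r. \tag{9}
$$
The last step uses $i\ln(3\kappa r/\delta)=i\ln(3\kappa i/\delta)+i\ln(r/i)\le2r$.

Now append $r$ fresh scenarios to $\mathcal S$. The probability that all of them satisfy $f_i>(1+\delta)t_n$ is $\mathbb E\,\pi_n^r$. On this event they form an exposed set, as we see by taking $f=f_i/t$ with $t$ slightly larger than $t_n$. Being exposed is a semialgebraic, and hence measurable, condition that does not depend on the numbering of the points. Exchangeability and (9) give
$$
\mathbb E\,\pi_n^r\le(C_1\kappa)^r\Big/\binom{N+r}{r}\le(C_1\kappa r/N)^r .
$$
By Markov's inequality, $\pi_n>eC_1\kappa r/N$ with probability at most $e^{-r}\le\beta e^{-n-1}$. These probabilities sum over $n$ to less than $\beta$. ∎

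The sign of $d_i$ is arbitrary, so Theorem 1 also applies to $-f_i$. Applying it to both signs with $\kappa=1$ proves (1).

**Remark 3.** The threshold $t$ may depend on the data. It may be an empirical quantile, so Theorem 1 covers ranges from which extreme scenarios have been discarded. The choice $t=\overline\omega_i/(1+\delta)$ bounds the probability of crossing the *unmodified* face $f_i=\overline\omega_i$ of $\mathcal U_{\rm PCA}(\mathcal S,m_1)$. If $(1+\delta)|\underline\omega_i|\le\kappa\overline\omega_i$, the count is then the number of scenarios with $f_i(s_j)>\overline\omega_i/(1+\delta)$. The tolerance can be very small, since it enters only through a logarithm.

For the first component, the argument of Lemma 1 gives a sharp bound that needs neither $\delta$ nor $\kappa$.

**Theorem 2.** *For every distribution and every $m$,*
$$
\mathbb E\,\mathbb P_s\{f_1(s)\notin[\underline\omega_1,\overline\omega_1]\}\le\frac2{N+1}.
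$$

*Proof.* Let $y_1,\dots,y_{N+1}$ be any points, translated to have sum zero. Let $A=\sum_ky_ky_k^\top$ and $\gamma=(N+1)/N$. The scatter matrix after deleting $y_k$ is $A-\gamma y_ky_k^\top$.

Suppose that $y_k$ lies outside the range of the other points along a leading eigenvector $v_k$ of this matrix, with eigenvalue $\mu_k$. Since the points sum to zero, we can scale $v_k$ so that $y_k^\top v_k=1>y_l^\top v_k$ for all $l\ne k$. By exchangeability, it suffices to show that at most two indices have this property.

Suppose that $1,2,3$ have it, with $\mu_1\le\mu_2\le\mu_3$. Put $z_a=y_1^\top v_a$, and let $K$ be the symmetric matrix with $K(a,b)=y_a^\top v_b$ for $a\le b\le3$. Then, for $a\le b$,
$$
v_a^\top(A-\gamma y_1y_1^\top-\mu_1I)v_b=\gamma K(a,b)-\gamma z_az_b+(\mu_a-\mu_1)v_a^\top v_b .
$$
The left side defines a negative semidefinite matrix. The last term defines a positive semidefinite matrix, as in Lemma 1. Hence $K\preceq zz^\top$.

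For $a=2,3$, we obtain $z_a^2\ge1$, and $z_a<1$ then forces $z_a\le-1$. The vector $w=(0,z_3,-z_2)^\top$ is orthogonal to $z$. However, $K(2,3)<1$ gives
$$
w^\top Kw=z_2^2+z_3^2-2z_2z_3K(2,3)>0,
$$
which contradicts $K\preceq zz^\top$. ∎

The value $2/(N+1)$ is attained by any fixed direction along which the distribution is continuous, and in particular when $m=1$. Estimating the first principal direction from the same scenarios therefore costs nothing in worst-case expected coverage.

### 4.2. Coverage of the Uncertainty Set

It remains to control the residual. This needs no special property of PCA. The following auxiliary lemma combines a classical maximum-volume argument (Goreinov and Tyrtyshnikov 2001) with a VC bound. Har-Peled (2014) uses related sampling arguments for flats.

**Lemma 3.** *With confidence $1-\beta$, we have $\mathbb P_s\{\|\rho(s)\|>5R\}\le C\big(m_1^2\ln(3N)+\ln(1/\beta)\big)/N$.*

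*Proof.* We may assume that $N\ge4m_1+4$, since the bound is trivial otherwise. Let $\mathcal A=\{u:\rho(u)=0\}$. We first find at most $2m_1+2$ scenarios whose affine hull $W$ is within distance $2R$ of every scenario. This is immediate if $R=0$.

If $R>0$, choose $q\ge1$ affinely independent scenarios that maximize $(q-1)!\operatorname{vol}/(2R)^{q-1}$. Here $\operatorname{vol}$ is the volume of their simplex, and the maximum is also taken over $q$. Adding a vertex cannot improve this quantity, so every scenario is within $2R$ of $W$. Removing a vertex cannot improve it either, so each altitude of the simplex is at least $2R$.

Suppose that $q>m_1+1$. The gradients $g_1,\dots,g_q$ of the barycentric coordinates have norm at most $1/(2R)$. On the direction space of $W$, the scatter matrix of the vertices has inverse $\sum_lg_lg_l^\top$, whose trace is at most $q/(4R^2)$. The vertices are within $R$ of $\mathcal A$, so the $q-1-m_1$ smallest eigenvalues of this scatter matrix sum to at most $qR^2$. The Cauchy–Schwarz inequality gives $(q-1-m_1)^2\le q^2/4$, that is, $q\le2m_1+2$.

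We now use the following result of Blumer et al. (1989). For a suitably measurable class of VC dimension $v\ge1$, with confidence $1-\beta'$, every set in the class that contains none of $n$ independent samples has probability at most $C(v\ln(3n)+\ln(1/\beta'))/n$.

Fix at most $2m_1+2$ indices, condition on their scenarios, and let $P_W$ be the projection onto their affine hull $W$. Consider the sets $\{u:\operatorname{dist}(u,W)>t\}$ and $\{u:\varphi(P_Wu)>0\}$, where $t\ge0$ and $\varphi$ is a polynomial of degree at most two. They form a class of VC dimension $O(m_1^2)$. Apply the cited result to the remaining scenarios, and take a union bound over the at most $(N+1)^{2m_1+2}$ choices of indices.

For the hull $W$ found above, neither $\{u:\operatorname{dist}(u,W)>2R\}$ nor $\{u:\operatorname{dist}(P_Wu,\mathcal A)>3R\}$ contains a scenario. Their union contains $\{u:\|\rho(u)\|>5R\}$, which proves the lemma. ∎

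**Theorem 3.** *Suppose that*
$$
N\ge\frac{C\kappa m_1}{\epsilon}\Big(m_1\ln\frac{3\kappa m_1}{\delta\epsilon}+\ln\frac1\beta\Big). \tag{10}
$$
*Then, for every $m\ge m_1$ and every distribution on $\mathbb R^m$, we have $\mathbb P_s\{s\in\mathcal U_{\delta,\kappa}(\mathcal S,m_1)\}\ge1-\epsilon$ with confidence $1-\beta$.*

*Proof.* For each $i\in[m_1]$, apply Theorem 1 to $f_i$ with $t=b_i^+/(1+\delta)$ and to $-f_i$ with $t=b_i^-/(1+\delta)$. In both cases the count is zero. Apply Lemma 3 as well, and allow each of these statements a failure probability of $\beta/(2m_1+1)$. Since $m_1\le N$, we obtain, with confidence $1-\beta$,
$$
\mathbb P_s\{s\notin\mathcal U_{\delta,\kappa}(\mathcal S,m_1)\}\le\frac{C_1\kappa m_1}{N}\Big(m_1\ln\frac{3\kappa N}{\delta}+\ln\frac1\beta\Big).
$$
Use $\ln N\le N/N_0+\ln N_0$ with $N_0=2C_1\kappa m_1^2/\epsilon$. The term $N/N_0$ contributes $\epsilon/2$. By (10), the remaining terms contribute at most $\epsilon/2$. ∎

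Theorem 3 yields a guarantee for RO models that optimize over only $m_1$ uncertain variables. Let $\mathcal B=\{u\in\mathcal U_{\delta,\kappa}(\mathcal S,m_1):\rho(u)=0\}$ be the reduced box.

**Corollary 1.** *Suppose that a cost function satisfies $\Psi(x,u+w)\le\Psi(x,u)+\ell(x)\|w\|$ for all $x\in\mathcal X$, all $u\in\mathcal B$, and all $w$ orthogonal to $d_1,\dots,d_{m_1}$, where $\ell(x)\ge0$. Under (10), with confidence $1-\beta$,*
$$
\mathbb P_s\Big\{\Psi(x,s)\le\max_{u\in\mathcal B}\Psi(x,u)+5R\,\ell(x)\quad\forall x\in\mathcal X\Big\}\ge1-\epsilon .
$$

*Proof.* If $s\in\mathcal U_{\delta,\kappa}(\mathcal S,m_1)$, then $s-\rho(s)\in\mathcal B$ and $\|\rho(s)\|\le5R$. ∎

The assumption holds for the piecewise linear costs of static RO models. It also holds for the optimal value of a linear recourse problem with uncertain right-hand side, provided that this value is always finite. The decision $x$ may be computed from the same scenarios, and $\mathcal X$ may be nonconvex and of any dimension.

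## 5. Quality of the Sample Size Bound

For fixed $\kappa$ and $\beta$ and for $\delta=1/m_1$, condition (10) asks for $O\big(m_1^2\epsilon^{-1}\ln(m_1/\epsilon)\big)$ scenarios. The following example shows that only the logarithm could be removed.

**Proposition 2.** *Let $m_1$ be sufficiently large, $m\ge m_1$, $0\le\delta\le1/m_1$, and $N\ge m_1^2$. There is a distribution for which, with probability at least $1/2$,*
$$
\mathbb P_s\Big\{|f_i(s)|>(1+\delta)\max_j|f_i(s_j)|\ \text{ for some }i\in[m_1]\Big\}\ge c\,m_1^2/N .
$$

*Proof.* Let $q=\lfloor m_1/2\rfloor$, $\theta=q^2/(24N)$, and $\tau\in(0,1)$. For $a,b\in[q]$, give mass $\theta/(2q)$ to $e_a$ and mass $\theta/(2q^2)$ to $e_a+\tau^be_{q+b}$. Put the remaining mass at the origin.

Represent the nonzero scenarios by a bipartite multigraph with left vertices $[q]$ and right vertices $\{0\}\cup[q]$. The scenario $e_a$ is an edge $(a,0)$, and $e_a+\tau^be_{q+b}$ is an edge $(a,b)$. For large $q$, Chernoff bounds show that all of the following hold with probability at least $1/2$:

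- the origin is sampled, and every right vertex has an edge;
- every left vertex has degree at most $q/16$ and at least $q/64$ edges to vertex $0$.

Fix such a sample. On the first $2q$ coordinates, $\Sigma=\Gamma M\Gamma$, where $\Gamma=\operatorname{diag}(1,\dots,1,\tau,\dots,\tau^q)$ and $M$ is positive definite and independent of $\tau$. By the Courant–Fischer theorem, $\lambda_{q+b}$ is of order $\tau^{2b}$.

The vector $w=\Gamma d_{q+b}/\|\Gamma d_{q+b}\|$ satisfies $Mw=\lambda_{q+b}\Gamma^{-2}w$. Every limit point of $w$ as $\tau\to0$ therefore has $w_l=0$ for $l>q+b$ and $(Mw)_l=0$ for $l<q+b$. Since $M$ is positive definite, $w_{q+b}\ne0$. After rescaling, this limit minimizes $w^\top Mw$ subject to $w_{q+b}=1$ and $w_l=0$ for $l>q+b$.

This is a least-squares problem with a free intercept. The optimal intercept is zero, because it can be absorbed into $w_1,\dots,w_q$ at every scenario except the origin. Put $\psi_b(a)=-w_a$, $\phi_b(b')=w_{q+b'}$, and $\phi_b(0)=0$. A suitable multiple of $f_{q+b}$ then converges to zero at the origin and to $\phi_b(b')-\psi_b(a)$ at the atom $(a,b')$.

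The optimality conditions say that $(\psi_b,\phi_b)$ is harmonic at every vertex whose value is not prescribed. Thus its value at a vertex is the probability that a random walk from that vertex reaches $b$ before $\{0\}\cup\{b':b'>b\}$.

From any left vertex, the walk moves to $0$ with probability at least $1/4$. Hence $\psi_b(a)$ and $\phi_b(b')$ lie in $[0,3/4]$ for all $a$ and all $b'\ne b$. If $(a,b)$ is a sampled edge, then $\psi_b(a)\ge16/q$. For $q\ge64$, every limiting in-sample value therefore has absolute value at most $1-16/q$.

The walk visits at most three right vertices in expectation before it reaches $0$, so $\sum_b\psi_b(a)\le3$. Consequently, at least half of the atoms $(a,b)$ have limiting value
$$
1-\psi_b(a)\ge1-6/q>(1+\delta)(1-16/q)
$$
on component $q+b$. Their total mass is at least $\theta/4\ge c\,m_1^2/N$. There are finitely many possible samples, so one sufficiently small $\tau$ preserves all of these strict inequalities. ∎

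**Remark 4.** For $m_1=m$, Theorem 2 of Cheramin et al. (2021) states a sample size that is linear in $m$, citing Margellos et al. (2014). That bound is valid when the directions are independent of the scenarios that determine the ranges. Proposition 2 with $\delta=0$ shows that this independence cannot be dropped.

## 6. Conclusion

We proved that, for every distribution, the in-sample tail of the $i$-th principal component controls its out-of-sample tail at a cost that depends on $i$ and not on the dimension. The number of retained components therefore determines both the size of a PCA-based RO model and the number of scenarios that suffices for its guarantee.

Several questions remain. First, apart from Theorem 2, our constants are far too large for numerical use. We do not know whether the factor multiplying the in-sample frequency in (1) can be brought close to one. Second, for $i\ge2$ we do not know whether the dependence on $\delta$ and $\kappa$ is necessary. Third, Proposition 2 matches Theorem 3 only for small tolerances. For a constant tolerance, a sample size nearly linear in $m_1$ may suffice.

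## References

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815.

Awadalla, M. and Bouffard, F. (2023). Tight data-driven linear relaxations for constraint screening in robust unit commitment. arXiv:2303.13322.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965.

Calafiore, G. C. (2026). Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.

Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230.

Cheramin, M., Cheng, J., Chen, R. L.-Y., and Pinar, A. (2021). Data-driven robust optimization using scenario-induced uncertainty sets. arXiv:2107.04977.

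Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280:47–51.

Har-Peled, S. (2014). Low rank matrix approximation in linear time. arXiv:1410.8802.

Hong, L. J., Huang, Z., and Lam, H. (2021). Learning-based robust optimization: Procedures and statistical guarantees. *Management Science*, 67(6):3447–3467.

Jung, S. (2017). Adjusting systematic bias in high dimensional principal component scores. arXiv:1708.05026.

Lee, S., Zou, F., and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Annals of Statistics*, 38(6):3605–3629.

Margellos, K., Goulart, P., and Lygeros, J. (2014). On the road between robust optimization and the scenario approach for chance constrained optimization problems. *IEEE Transactions on Automatic Control*, 59(8):2258–2263.

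Ning, C. and You, F. (2018). Data-driven decision making under uncertainty integrating robust optimization with principal component analysis and kernel smoothing methods. *Computers & Chemical Engineering*, 112:190–210.

Reiß, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48(2):1098–1123.

Vaes, J. and Charitopoulos, V. M. (2022). A data-driven uncertainty modelling and reduction approach for energy optimisation problems. arXiv:2212.01478.

Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311.
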